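# Minimax Regret of $m$-Set and Matroid Semi-Bandit Problems with Spare Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies adversarial semi-bandit problems in which the learner probes $m+s$ out of $d$ base-arms, observes their losses, and pays only for the best $m$ of them. Spare probes are known to make the regret independent of the horizon $T$ in several settings with $m=1$ or with full information, but their value in semi-bandits has not been determined. We show that the minimax regret against the best fixed $m$-set is
$$\Theta\big(\min\{mT,\ \sqrt{mdT},\ md/s\}\big)$$
for all $m,s\ge1$ with $m+s\le d/2$. In particular, a single spare probe gives bounded regret however large $m$ is. We further show that one spare probe gives bounded regret on every matroid, and that $O(md/s)$ holds on every matroid once $s$ exceeds $m$ by logarithmic factors. This rate fails on partition matroids when $s=o(m)$. Our policies turn a rank-based stability bound, developed for Follow-the-Perturbed-Leader, into a schedule for the spare probes.

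## 1 Introduction

In a combinatorial semi-bandit problem, a learner repeatedly selects a set of base-arms, observes the loss of each selected arm, and pays their sum. The basic instance is the $m$-set problem, where any $m$ out of $d$ arms may be selected. Against adversarial losses, regret $O(\sqrt{mdT})$ is attainable over $T$ rounds (Audibert et al., 2014), and the growth as $\sqrt T$ cannot be avoided.

Many systems have some slack that this model ignores. A service that needs $m$ workers can launch $m+s$ and keep the $m$ fastest. A network can test a few extra links before committing to a spanning tree. We ask how much such *spare probes* reduce the regret.

Falck and Orton (2022) studied the case $m=1$ and obtained regret growing as $T^{1/(k+1)}$ with $k$ probes. Bhaskara et al. (2023) showed that comparing two actions gives regret $O(d^2\log d)$ in online linear optimization with full information. For bandits with independent stochastic arms, they obtained $O(d^2)$ with three probes. They asked whether the stochastic assumption is needed, and what probes can achieve in richer bandit problems. Guan (2026) recently found the sharp dependence on the number of probes for $m=1$ and independent arms, under feedback weaker than ours. That work also considers fixed reward arrays, and we claim no novelty for $m=1$.

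These results leave the semi-bandit problem open. Regarding each $m$-set as an arm requires up to $m$ spare probes, and it gives bounds that scale with $\binom dm$. When $s\ll m$, the learner cannot even compare two independently drawn actions.

Our approach comes from the analysis of Follow-the-Perturbed-Leader (FTPL) for ordinary $m$-set semi-bandits. Extending Honda et al. (2023), Chen et al. (2026, Lemmas 2 and 9) showed that two quantities are controlled by the rank $\sigma$ of an arm's estimated cumulative loss. Its selection probability is at most $1\wedge m/\sigma$. Under Fréchet or Pareto perturbations of shape 2, the relative rate at which this probability decreases is $O(\sqrt{1\wedge m/\sigma})$. The latter bounds sum to $O(\sqrt{md})$ with no logarithmic factor. Chen and Honda (2026) extended this analysis to matroids. Neither paper considers probes.

**Contribution of This Paper and Closely Related Work.** We use these rank profiles as *probing rates*. If each arm is probed in proportion to its sensitivity, then $s$ spare probes support a constant learning rate of order $s/\sqrt{md}$, and the penalty term becomes $O(md/s)$. The main work is to show that the saving from discarding bad arms cancels the entire stability term. This yields the following results.

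- We determine the minimax regret of the $m$-set problem up to universal constants, for all $m,s,T$ with $m+s\le d/2$.
- We introduce the *rank layer*, a procedure with no learning rate that reduces the regret of any given policy. It gives $O(md/s)$ regret on every matroid for $s\gtrsim m\log^2d$, using only sorting and the greedy algorithm.
- We show that one spare probe gives bounded regret on every matroid, but that $s=\Omega(m)$ is necessary for the rate $md/s$ to hold on all matroids.

Several ingredients come from earlier work. Paying for learning with the advantage of the best probe is the principle behind Bhaskara et al. (2023) and Guan (2026). Centering loss estimates at a random reference arm was used by Saad and Blanchard (2023) for exp-concave prediction. Learning marginal gains in successive stages goes back to Streeter and Golovin (2008), and Abbasi-Yadkori et al. (2018) sampled inversely to rank for best-arm identification. Algorithm 3 adapts the Laplace perturbation argument of Bhaskara et al. (2023) to semi-bandit feedback and a single spare arm.

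## 2 Problem Setup

Consider a loopless matroid on $[d]$ with rank function $\mathrm{rk}$, rank $m<d$ and family of bases $\mathcal A$. In the $m$-set problem, $\mathcal A$ consists of all sets of size $m$. For a vector $y$ and a set $I$, we write $y(I)=\sum_{i\in I}y_i$.

At round $t$, the environment chooses $\ell_t\in[0,1]^d$. This choice may be randomized and may depend on all earlier rounds. Without seeing it, the learner chooses a set $P_t$ that contains a basis and has size at most $m+s$. The learner observes $(\ell_{t,i})_{i\in P_t}$ and pays $c_t=\min\{\ell_t(a):a\in\mathcal A,\ a\subset P_t\}$. The pseudo-regret is
$$\mathcal R(T)=\max_{a^*\in\mathcal A}\mathbb E\Big[\sum_{t=1}^T\big(c_t-\ell_t(a^*)\big)\Big].$$
We write $\mathbb E_t$ for the expectation given $\ell_t$ and all earlier rounds.

Let $G_u=\{i:\ell_{t,i}\le u\}$. For every $u$, the greedy basis of $P_t$ contains $\mathrm{rk}(P_t\cap G_u)$ arms of $G_u$. Therefore
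$$c_t=m-g_t(P_t),\qquad g_t(P):=\int_0^1\mathrm{rk}(P\cap G_u)\,du. \tag{1}$$
The function $g_t$ is monotone and submodular, with marginal values in $[0,1]$. The learner can evaluate it on all subsets of $P_t$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $s$ | Number of spare probes |
| $\sigma_i$ | Rank of arm $i$, best first, with ties broken by index |
| $\rho_i=\sqrt{1\wedge m/\sigma_i}$ | Rank profile, satisfying $\sum_i\rho_i\le2\sqrt{md}$ |
| $x_i$ | Selection probability of arm $i$ |
| $v_i=x_i(1-x_i)$, $V=\sum_iv_i$ | Selection variances and their sum |
| $h=1+\log d$ | Upper bound on $\sum_{j\le d}1/j$ |

### 2.1 Perturbed Threshold Rule

We use the Laplace–Pareto perturbation of Lee et al. (2025), whose survival function and density are
$$S(y)=\begin{cases}1-e^{2y}/2,&y\le0,\\ (1+y)^{-2}/2,&y\ge0,\end{cases}\qquad f(y)=\begin{cases}e^{2y},&y\le0,\\ (1+y)^{-3},&y\ge0.\end{cases}$$
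Its mean is $1/4$. For $\lambda\in\mathbb R^d$, rank the arms by increasing $\lambda_i$ and set
$$x_i(\lambda)=S(\theta+\lambda_i),$$
where $\theta$ is the unique number with $\sum_ix_i(\lambda)=m$. Thus the random threshold of FTPL is replaced with a deterministic one, for a reason explained in Section 4.1. The rule can also be viewed as Follow-the-Regularized-Leader with a regularizer similar to that of Zimmert et al. (2019).

For $y\in[0,1]^d$, let $\mathrm{Piv}(y)$ denote pivotal sampling (Deville and Tillé, 1998), run in the order of the ranks. A dummy last coordinate is added if $\sum_iy_i$ is not an integer. A set $a\sim\mathrm{Piv}(y)$ has the following properties.

- **(P1)** $\mathbb P[i\in a]=y_i$ for all $i$.
- **(P2)** For every prefix $I$ of the order, $|a\cap I|\in\{\lfloor y(I)\rfloor,\lceil y(I)\rceil\}$.
- **(P3)** The indicators $\mathbb 1[i\in a]$ are negatively associated. That is, nondecreasing functions of disjoint groups of them have nonpositive covariance.

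The first two hold by construction. For the third, see Brändén and Jonasson (2012).

### 2.2 Policy for $m$-Set Semi-Bandits

**Algorithm 1** (for $1\le s\le\sqrt{md}$). Set $c=1/108000$, $\eta=cs/(2\sqrt{md})$ and $\hat L_1=0$. At round $t$:

1. Compute $x=x(\eta\hat L_t)$ and $q_i=s\rho_i/(2\sqrt{md})$.
2. Draw $a\sim\mathrm{Piv}(x)$ and let $W=x([d]\setminus a)=\sum_{j\in a}(1-x_j)$. Draw a reference arm $J\in a$ with $\mathbb P[J=j\mid a]=(1-x_j)/W$.
3. Choose one of three modes uniformly at random, using fresh randomness for each draw.
   - *Mode 1.* Draw $O\sim\mathrm{Piv}(x)$ and probe $O\cup\{J\}$.
   - *Mode 2.* Draw $O\sim\mathrm{Piv}(q)$ and probe $a\cup O$.
   - *Mode 3.* Let $\kappa=(s\wedge(1\vee W))/W$. Draw $Q\sim\mathrm{Piv}\big((\kappa x_j\mathbb 1[j\notin a])_j\big)$, probe $a\cup Q$, and set $O=\varnothing$.
4. Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$, where
$$\hat\ell_{t,i}=\frac{3(\ell_{t,i}-\ell_{t,J})}{x_i+q_i}\,\mathbb 1[i\in O].$$

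We have $q_i\le1/2$ and $\sum_iq_i\le s$. For $j\notin a$ we have $x_j\le1\wedge W$, so $\kappa x_j\le1$. Also $\kappa W\le s$. Hence every draw is well defined, and (P2) shows that at most $m+s$ arms are probed.

### 2.3 Rank Layer

A rank layer adds $n$ probes to a base policy, which runs unchanged on its own observations. The layer samples from the following fixed distribution on ranks:
$$p(\sigma)=\frac{\sigma^{-1}}{2\sum_{j\le d}j^{-1}}+\frac{\sigma^{-1/2}}{2\sum_{j\le d}j^{-1/2}}\ \ge\ \frac1{2h\sigma}+\frac1{4\sqrt{\sigma d}}. \tag{2}$$
The two terms correspond to the two profiles of Chen et al. (2026).

**Algorithm 2** (rank layer of size $n$). Set $\hat Y_1=0$. At round $t$:

1. Rank the arms by decreasing $\hat Y_{t,i}$ and let $p_i=p(\sigma_i)$.
2. Let $P^0$ be the set chosen by the base policy. Draw $I_1,\dots,I_n$ independently from $(p_i)_i$, set $P^j=P^{j-1}\cup\{I_j\}$, and probe $P^n$.
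3. Set $\hat Y_{t+1}=\hat Y_t+\hat y_t$, where
$$\hat y_{t,i}=\frac1{np_i}\sum_{j=1}^n\mathbb 1[I_j=i]\big(g_t(P^j)-g_t(P^{j-1})\big).$$

All probes are chosen before any loss of the round is seen, even when several layers are stacked.

### 2.4 Follow-the-Perturbed-Leader with One Spare Probe

**Algorithm 3** (for any matroid). Set $\eta=1/(2d^2)$ and $\hat L_1=0$. At round $t$:

1. Draw $r\in\mathbb R^d$ with density $2^{-d}e^{-\|r\|_1}$. Let $a$ be the basis minimizing $\eta\hat L_t(a)-r(a)$.
2. Draw $J$ uniformly from $[d]$ and probe $a\cup\{J\}$.
3. For $i\in a$, let $b_i=\ell_{t,i}$. For $i\notin a$, let $b_i$ be the largest loss among the arms of $a$ in the unique circuit of $a\cup\{i\}$.
4. Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$, where $\hat\ell_{t,i}=b_i+d(\ell_{t,i}-b_i)\mathbb 1[J=i]$.

## 3 Regret Bounds

We begin with the $m$-set problem. All hidden constants are universal, and we have not tried to optimize them. Algorithms 1–3 do not use $T$.

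**Theorem 1.** *In the $m$-set problem with any $s\ge1$, Algorithm 1 combined with at most one rank layer satisfies $\mathcal R(T)=O(md/s)$ for all $T$.*

**Theorem 2.** *In the $m$-set problem with $s\ge1$ and $m+s\le d/2$, for every policy and every $T$ there is an oblivious environment with*
$$\mathcal R(T)=\Omega\big(\min\{mT,\sqrt{mdT},md/s\}\big).$$

The upper bound $mT$ is trivial, and $O(\sqrt{mdT})$ is attained without spare probes (Audibert et al., 2014). The two theorems therefore determine the minimax regret. For $s\le m$, spare probes do not change its order until $T\approx md/s^2$, after which it stops growing.

We next turn to general matroids.

**Theorem 3.** *The following hold on every matroid, for all $T$.*

1. *Algorithm 3 uses one spare probe and satisfies $\mathcal R(T)\le d^3$.*
2. *If $s\ge100mh^2$, then Algorithm 3 combined with $O(\log d)$ rank layers satisfies $\mathcal R(T)\le200\,md/s$.*

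By Theorem 2, the rate in the second part is optimal over the class of matroids. The next result shows that its condition on $s$ is necessary up to logarithmic factors.

**Theorem 4.** *Let $d=2m$, and let the bases be the sets containing one arm from each of $m$ disjoint pairs. If $1\le s\le m/16$ and $T\ge(m/s)^3$, then for every policy there is an oblivious environment with*
$$\mathcal R(T)=\Omega\Big(\frac{md}{s}\sqrt{\frac ms}\Big).$$

## 4 Regret Analysis

This section proves Theorems 1 and 3. The main inequality for Algorithm 1 is stated in Section 4.3 and proved in Section 5.

### 4.1 General Tools for Analysis

Our updates have both signs, and an arm of rank $\sigma$ may move by a distance of order $\sqrt{\sigma/m}$. We thus need a rank-based ratio bound that holds along such moves in both directions.

Independent perturbations do not provide this. For example, if $m=1$ and all $\lambda_i$ are equal, lowering one coordinate by a constant multiple of $\sqrt d$ raises its selection probability from $1/d$ to a constant. The cause is the lower tail of the random threshold. With a deterministic threshold, the two-sided bound holds and has a short proof.

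**Lemma 5.** *Let $x=x(\lambda)$ and $y_i=\theta+\lambda_i$. Then $x_i\le\rho_i^2$, and*
$$\frac{f(y_i+u)}{x_i(1-x_i)}\le12\rho_i\qquad\text{whenever }|u|\le\frac1{8\rho_i}.$$

**Proof.** The probabilities $x_i$ are nonincreasing in the rank and sum to $m$, so $x_i\le1\wedge m/\sigma_i$.

Let $\tau=1+(y_i)_+$. Since $x_i\ge1/(2\tau^2)$, we have $|u|\le\sqrt2\,\tau/8\le\tau/5$. The function $\log f$ is continuous, and its slope at $y\ne0$ is at most $3/(1+y_+)$ in absolute value. Between $y_i$ and $y_i+u$ we have $1+y_+\ge4\tau/5$. Hence $f(y_i+u)\le e^{3/4}f(y_i)$.

If $y_i\ge0$, then $f(y_i)=(2x_i)^{3/2}$ and $x_i\le1/2$. If $y_i\le0$, then $f(y_i)=2(1-x_i)$ and $x_i\ge1/2$. In both cases $f(y_i)\le2^{5/2}x_i^{3/2}(1-x_i)$. The claim follows from $2^{5/2}e^{3/4}<12$. ∎

Let $\psi(y)=\int_y^\infty S(w)\,dw$, and define the potential
$$\Phi(\lambda)=\max_{\theta\in\mathbb R}\Big\{-m\theta-\sum_i\psi(\theta+\lambda_i)\Big\}.$$
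The objective is concave, and its maximizer is the threshold $\theta$ of Section 2.1.

**Lemma 6.** *For every $\lambda$ and every set $a$ of size $m$,*
$$\Phi(\lambda)-\Phi(0)\le\lambda(a)+\tfrac32\sqrt{md}. \tag{3}$$
*Moreover, if $x=x(\lambda)$ and $|u_i|\le1/(8\rho_i)$ for all $i$, then*
$$\Phi(\lambda+u)-\Phi(\lambda)\ge\langle x,u\rangle-6\sum_i\rho_iv_iu_i^2. \tag{4}$$

**Proof.** For $r$ with density $f$, we have $\psi(y)=\mathbb E(r-y)_+\ge0\vee(-y)$ because $\mathbb Er>0$. Using the bound $-y$ on $a$ and the bound $0$ elsewhere gives $\Phi(\lambda)\le\lambda(a)$. Taking $\theta=\sqrt{d/m}$ gives
$$\Phi(0)\ge-m\theta-\frac d{2(1+\theta)}\ge-\tfrac32\sqrt{md}.$$
This proves (3).

For (4), evaluate the objective defining $\Phi(\lambda+u)$ at the threshold of $\lambda$. By Taylor's theorem,
$$\Phi(\lambda+u)-\Phi(\lambda)\ge\sum_i\big(\psi(y_i)-\psi(y_i+u_i)\big)=\sum_i\Big(x_iu_i-\tfrac12f(\xi_i)u_i^2\Big),$$
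where $\xi_i$ lies between $y_i$ and $y_i+u_i$. Now apply Lemma 5. ∎

### 4.2 Regret Decomposition

For round $t$ of Algorithm 1, let $z_i=v_iq_i/(x_i+q_i)$. We define the *stability term* and the *surplus* by
$$D_t=\sum_iz_i\,\mathbb E_t|\ell_{t,i}-\ell_{t,J}|,\qquad U_t=\langle x,\ell_t\rangle-\mathbb E_t[c_t].$$

**Lemma 7.** *Algorithm 1 satisfies*
$$\mathcal R(T)\le\frac{3md}{cs}+\sum_{t=1}^T\mathbb E[18cD_t-U_t].$$

**Proof.** Since $\eta\rho_i=cq_i$, we have $|\eta\hat\ell_{t,i}|\le3c/\rho_i\le1/(8\rho_i)$. Apply (4) with $u=\eta\hat\ell_t$, sum over $t$, and use (3). For any $a^*\in\mathcal A$ this gives
$$\sum_t\big(\langle x_t,\hat\ell_t\rangle-\hat\ell_t(a^*)\big)\le\frac{3md}{cs}+6c\sum_t\sum_iq_{t,i}v_{t,i}\hat\ell_{t,i}^2.$$

The set $O$ is independent of $J$ and contains $i$ with probability $(x_i+q_i)/3$. Hence
$$\mathbb E_t[\hat\ell_{t,i}]=\ell_{t,i}-\mathbb E_t[\ell_{t,J}],\qquad \mathbb E_t[\hat\ell_{t,i}^2]\le\frac{3\,\mathbb E_t|\ell_{t,i}-\ell_{t,J}|}{x_i+q_i}.$$
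The common shift $\mathbb E_t[\ell_{t,J}]$ cancels because $x_t$ and $a^*$ both have total mass $m$. Taking expectations and subtracting $\sum_t\mathbb E[U_t]$ completes the proof. ∎

### 4.3 Stability Term

The next lemma shows that the surplus pays for the stability term in every round. Its constant does not depend on $m$, $s$ or $d$.

**Lemma 8.** *Algorithm 1 satisfies $D_t\le6000\,U_t$ for every $t$.*

### 4.4 Regret of a Rank Layer

The following lemma uses only that each $g_t$ is monotone and submodular with marginal values at most 1.

**Lemma 9.** *Fix a set $a^*$ of size $m$ and a number $R_0\ge0$. Suppose that the base policy satisfies $\mathbb E\sum_t(g_t(a^*)-g_t(P_t^0))\le R_0$. Then a rank layer of size $n$ satisfies*
$$\mathbb E\sum_t\big(g_t(a^*)-g_t(P_t^n)\big)\le\beta R_0+\frac{48md}n,\qquad\beta=\frac{(4mh)\wedge(8\sqrt{md})}n.$$

**Proof.** Denote the left-hand side by $R$. Put $\eta=n/(32\sqrt{md})$, $\lambda_t=-\eta\hat Y_t$ and $x=x(\lambda_t)$. These quantities appear only in the analysis.

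A repeated draw of an arm has zero marginal value, so $0\le\hat y_{t,i}\le1/(np_i)$. By (2),
$$\eta\hat y_{t,i}\le\tfrac18\sqrt{\sigma_i/m}\le\frac1{8\rho_i}.$$
Lemma 5 gives both $x_i\le m/\sigma_i$ and $x_i\le\sqrt{m/\sigma_i}$, so (2) also implies $2x_i\le\beta np_i$.

Now apply (4) with $u=-\eta\hat y_t$. Since $6\rho_iv_iu_i^2\le x_i|u_i|$, we obtain
$$\Phi(\lambda_{t+1})-\Phi(\lambda_t)\ge-2\eta\langle x,\hat y_t\rangle\ge-\eta\beta\sum_inp_i\hat y_{t,i}=-\eta\beta\big(g_t(P_t^n)-g_t(P_t^0)\big).$$
Summing over $t$ and using (3) gives
$$\hat Y_{T+1}(a^*)\le\beta\sum_t\big(g_t(P_t^n)-g_t(P_t^0)\big)+\frac{48md}n. \tag{5}$$

Write $g_t(i\mid P)=g_t(P\cup\{i\})-g_t(P)$. Since $I_j$ is independent of $P^{j-1}$ under $\mathbb E_t$, submodularity and monotonicity give
$$\mathbb E_t[\hat y_t(a^*)]=\frac1n\sum_{j=1}^n\sum_{i\in a^*}\mathbb E_t\,g_t(i\mid P^{j-1})\ge\sum_{i\in a^*}\mathbb E_t\,g_t(i\mid P^n)\ge\mathbb E_t\big[g_t(a^*)-g_t(P^n)\big].$$
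Taking expectations in (5) therefore yields $R\le\beta(R_0-R)+48md/n$, which implies the claim. ∎

### 4.5 Proof of Theorem 1

Since $18c\cdot6000=1$, Lemmas 7 and 8 give $\mathcal R(T)\le3md/(cs)$ whenever $s\le\sqrt{md}$.

For general $s$, let $s_0=\lfloor\sqrt{md}\rfloor\ge\sqrt{md}/2$. If $s\le2s_0$, run Algorithm 1 with $s\wedge s_0\ge s/2$ spare probes. Otherwise, run it with $s_0$ spare probes, which gives regret at most $R_0=6\sqrt{md}/c$. Then add a layer of size $n=s-s_0\ge s/2$. By (1) and Lemma 9,
$$\mathcal R(T)\le\frac{8\sqrt{md}}n\cdot\frac{6\sqrt{md}}c+\frac{48md}n=O\Big(\frac{md}s\Big).\qquad∎$$

### 4.6 Proof of Theorem 3

*Part 1.* Fix a round and let $\Delta=(b_J-\ell_{t,J})_+$. If $\Delta>0$, the learner can exchange $J$ for the worst arm of $a$ in its circuit. Thus $c_t\le\ell_t(a)-\Delta$.

The set $\{i:b_i\le u\}$ is spanned by $a\cap G_u$, so any basis $a'$ contains at most $|a\cap G_u|$ of its arms. Integrating over $u$ gives $b(a')\ge\ell_t(a)$. Consequently,
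$$\hat\ell_t(a')\ge K:=\ell_t(a)-d\Delta\qquad\text{for all }a'\in\mathcal A. \tag{6}$$

Let $w$ and $w^+$ be the selection probability vectors of FTPL at $\hat L_t$ and $\hat L_{t+1}$. We have $\|\eta\hat\ell_t\|_1\le2d\eta=1/d$. By the form of the Laplace density, each basis keeps at least a fraction $e^{-1/d}\ge1-1/d$ of its probability after the update. Applying this to the nonnegative function $a'\mapsto\hat\ell_t(a')-K$ from (6) gives
$$\langle w^+,\hat\ell_t\rangle\ge\langle w,\hat\ell_t\rangle-\frac1d\big(\langle w,\hat\ell_t\rangle-K\big).$$
Since $\mathbb E_t[\hat\ell_t]=\ell_t$ and $\mathbb E_t[K]=\langle w,\ell_t\rangle-d\,\mathbb E_t[\Delta]$, it follows that
$$\mathbb E_t\langle w^+,\hat\ell_t\rangle\ge\langle w,\ell_t\rangle-\mathbb E_t[\Delta]\ge\mathbb E_t[c_t].$$

We finish with the be-the-leader argument of Kalai and Vempala (2005). Let $\Psi(\lambda)=\mathbb E_r\min_{a\in\mathcal A}\{\lambda(a)-r(a)\}$. Evaluating both minima at the later minimizer gives
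$$\Psi(\eta\hat L_{t+1})-\Psi(\eta\hat L_t)\ge\eta\langle w^+,\hat\ell_t\rangle.$$
Also $\Psi(\lambda)\le\lambda(a^*)$ and $\Psi(0)\ge-\sum_i\mathbb E(r_i)_+=-d/2$. Summing over $t$ and taking expectations yields $\mathcal R(T)\le d/(2\eta)=d^3$.

*Part 2.* On top of Algorithm 3, stack $\lceil3\log_2d\rceil\le5h$ layers, each of size $\lceil8mh\rceil\le9mh$. By Lemma 9, each layer turns a regret bound $R_0$ into $R_0/2+6d/h$. The resulting bound is at most $1+12d/h\le13d/h$.

At most $1+45mh^2\le s/2$ spare probes have been used. A final layer of size $n\ge s/2$ gives
$$\mathcal R(T)\le\frac{4mh}n\cdot\frac{13d}h+\frac{48md}n\le\frac{200md}s.\qquad∎$$

If the layers are allowed to compute $x(\lambda_t)$, the first term of $p$ can be replaced with $x_i/(2m)$. Lemma 9 then holds with $\beta=4m/n$. Using layers of size $8m$, the same proof weakens the condition in Part 2 to $s\ge100mh$.

## 5 Analysis on Stability Term

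This section proves Lemma 8. We fix a round and omit the index $t$ where possible.

### 5.1 Reduction to Level Sets

Let $\pi$ be the law of $J$. For a partition of $[d]$ into a set $G$ of good arms and a set $A$ of bad arms, let $X=|a\cap A|$ and define
$$D(G)=z(A)\pi(G)+z(G)\pi(A),$$
$$\Gamma(G)=\mathbb E\big[X\wedge|(O\setminus a)\cap G|\ \big|\ \text{mode 2}\big]+\mathbb E\big[X\wedge|Q\cap G|\ \big|\ \text{mode 3}\big].$$

The quantity $|\ell_i-\ell_J|$ is the measure of the levels $u$ for which $G_u$ contains exactly one of $i$ and $J$. Hence $D_t=\int_0^1D(G_u)\,du$.

In modes 2 and 3 we have $P\supset a$, so (1) gives
$$\ell(a)-c_t=\int_0^1\big((m\wedge|P\cap G_u|)-|a\cap G_u|\big)\,du=\int_0^1\big(|a\setminus G_u|\wedge|(P\setminus a)\cap G_u|\big)\,du.$$
In mode 1 we have $c_t\le\ell(O)$. Both $\ell(a)$ and, in mode 1, $\ell(O)$ have mean $\langle x,\ell\rangle$. Therefore $U_t\ge\frac13\int_0^1\Gamma(G_u)\,du$, and it suffices to show that
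$$D(G)\le2000\,\Gamma(G)\qquad\text{for every }G. \tag{7}$$

For every realization of $a$,
$$V\le\sum_{j\in a}(1-x_j)+\sum_{j\notin a}x_j=2W.$$
It follows that $\pi_j=\mathbb E[\mathbb 1[j\in a](1-x_j)/W]\le2v_j/V$. Together with the definition of $z_i$, this gives
$$D(G)\le\frac2V\big(z(A)v(G)+z(G)v(A)\big),\qquad z_i\le v_i\wedge\big(q_i(1-x_i)\big). \tag{8}$$
On the other hand, (P3) lets us apply Lemma 10(i) of Appendix A conditionally on $a$. This gives
$$\Gamma(G)\ge\tfrac12\mathbb E\big[X\wedge q(G\setminus a)\big]+\tfrac12\mathbb E\big[X\wedge\kappa x(G\setminus a)\big]. \tag{9}$$
We compare (8) and (9) in two cases.

### 5.2 Case $V\ge1/4$

Index the arms by rank, and let $E_j=|a\cap[j]|-x([j])$. By (P2), $|E_j|\le1$ and $E_d=0$. Summation by parts gives
$$W-V=\sum_i(\mathbb 1[i\in a]-x_i)(1-x_i)=-\sum_{j<d}E_j(x_j-x_{j+1})\le1.$$
Thus $W\le5V$, and
$$\kappa\ge1\wedge\frac sW\ge\kappa_0:=\frac15\Big(1\wedge\frac sV\Big).$$

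Let $Z=\sum_{j\in G\setminus a}(q_j+\kappa_0x_j)$, whose coefficients lie in $[0,1]$. Since $y\mapsto X\wedge y$ is subadditive, (9) implies $\Gamma(G)\ge\frac12\mathbb E[X\wedge Z]$. The means satisfy
$$\mu:=\mathbb EX\ge v(A),\qquad\nu:=\mathbb EZ\ge z(G)+\kappa_0v(G).$$
In particular, $\mu+\nu\ge\kappa_0V\ge1/20$.

The variable $X$ is nondecreasing in the indicators of $A$, and $Z$ is nonincreasing in those of $G$. By (P3),
$$\mathbb P[X>y,\ Z>y]\ge\mathbb P[X>y]\,\mathbb P[Z>y]\qquad\text{for all }y.$$
Integrating over $y$ shows that $\mathbb E[X\wedge Z]$ is at least its value for independent copies of $X$ and $Z$. Property (P3) also gives $\mathrm{Var}\,X\le\mu$ and $\mathrm{Var}\,Z\le\nu$. Lemma 10(ii) therefore yields
$$\Gamma(G)\ge\frac{\mu\nu}{2(\mu+\nu+2)}\ge\frac{\mu\nu}{82(\mu+\nu)}\ge\frac{\mu\wedge\nu}{164}.$$

It remains to bound $D(G)$. Since $z(G)\le V$ and $v(A)\le V$,
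$$\frac{z(G)v(A)}V\le z(G)\wedge v(A)\le\mu\wedge\nu.$$
Since $z(A)\le v(A)$ and $z(A)\le V\wedge s=5\kappa_0V$,
$$\frac{z(A)v(G)}V\le v(A)\wedge\big(5\kappa_0v(G)\big)\le5(\mu\wedge\nu).$$
By (8), $D(G)\le12(\mu\wedge\nu)\le1968\,\Gamma(G)$.

### 5.3 Case $V<1/4$

Let $H=\{i:x_i>1/2\}$ and $\delta_i=x_i\wedge(1-x_i)$, so that $v_i\le\delta_i\le2v_i$. The integer $|H|-m=\delta(H)-\delta(H^c)$ has absolute value at most $2V<1/2$. Hence $|H|=m$ and
$$\varepsilon:=\delta(H)=\delta(H^c)\le V<1/4.$$

The set $H$ is a prefix with $x(H)=m-\varepsilon$. By (P1) and (P2), $a=H$ with probability $1-\varepsilon$, and then $W=\varepsilon$. Otherwise, exactly one arm of $H$ is dropped and one arm outside $H$ is added, and then $W\le5/4$. Each arm $i$ is the dropped or added arm with probability $\delta_i$.

Since $\kappa\ge1/W$ and $x(G\setminus a)\le W$, (9) gives
$$\Gamma(G)\ge\mathbb E\Big[\mathbb 1[X\ge1]\,\frac{x(G\setminus a)}{2W}\Big].$$
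The fraction is at least $1/5$ whenever a good arm is dropped. There are two possibilities.

- Suppose that $H\subset G$. With probability $\delta(A)$ a bad arm is added, and the dropped arm is then good. Thus $\Gamma(G)\ge\delta(A)/5$.
- Suppose that $H$ contains a bad arm. The event $a=H$ contributes $(1-\varepsilon)\delta(G\setminus H)/(2\varepsilon)\ge\delta(G\setminus H)$. With probability $\delta(G\cap H)$ a good arm is dropped, and $X\ge1$ still holds. Thus $\Gamma(G)\ge\delta(G)/5$.

In either case, (8) gives
$$D(G)\le\frac{4v(A)v(G)}V\le4\big(\delta(A)\wedge\delta(G)\big)\le20\,\Gamma(G).$$
This proves (7), and hence Lemma 8. ∎

## 6 Regret Lower Bounds

In each construction below, we draw a hidden parameter, generate losses for $\tau\le T$ rounds, and set all later losses to zero. The comparator depends only on the parameter. A lower bound on the average regret therefore holds for some fixed value of the parameter.

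### 6.1 Proof of Theorem 2

Let $k=m+s$. Extra probes never increase the loss and their observations can be ignored, so we may assume $|P_t|=k$.

*Deterministic losses.* Give loss 0 to a uniformly random set of $m$ arms and loss 1 to the others. Let $\tau=T\wedge\lfloor d/(2k)\rfloor$.

List the arms in the order in which they are first probed, breaking ties by index and placing unprobed arms last. By symmetry, the positions of the zero-loss arms form a uniformly random $m$-subset. Only the first $d/2$ positions can be probed within $\tau$ rounds, and they contain at most $m/2$ zero-loss arms in expectation. Thus
$$\mathcal R(T)\ge\frac{m\tau}2\ge\frac12\Big(mT\wedge\frac{md}{4k}\Big).$$
This proves the theorem if $s\ge m/1000$, since then $k\le1001s$. It also does so if $s<m/1000$ and $T\le d/m$, since then $md/(4k)\ge mT/8$.

*Bernoulli losses.* Now assume $s<m/1000$ and $T>d/m$. Set
$$\tau=T\wedge\Big\lfloor\frac{md}{(576s)^2}\Big\rfloor\ge\frac dm,\qquad\varepsilon=\frac1{18}\sqrt{\frac d{m\tau}},\qquad p=\frac m{8d}\le\frac1{16}.$$
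Each arm is special independently with probability $p$. The losses are independent Bernoulli variables, with mean $1/2-\varepsilon$ for special arms and $1/2$ for the others.

Let $K$ be the number of special arms. Let $n_i^1$ and $n_i^0$ be the expected numbers of probes of arm $i$ in the first $\tau$ rounds, given that it is special and not special, respectively. Since $c_t\ge\ell_t(P_t)-s$, the average regret is at least
$$\varepsilon\Big(\tau\,\mathbb E[m\wedge K]-p\sum_in_i^1\Big)-\frac{s\tau}2. \tag{10}$$
Lemma 10(i) gives $\mathbb E[m\wedge K]\ge m/9$. Moreover, $\sum_in_i^0\le k\tau/(1-p)\le16k\tau/15$.

The Kullback–Leibler (KL) divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2-\varepsilon)$ is at most $3\varepsilon^2$. The status of the other arms has the same law whether or not $i$ is special. Hence the chain rule and Pinsker's inequality give $n_i^1\le n_i^0+\tau\sqrt{3\varepsilon^2n_i^0/2}$. By the Cauchy–Schwarz inequality and $k\le(d/2)\wedge(2m)$,
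$$\sum_in_i^1\le d\tau\Big(\frac{16k}{15d}+\sqrt{\frac{8\varepsilon^2k\tau}{5d}}\Big)\le d\tau\Big(\frac8{15}+\frac1{10}\Big).$$
Since $\frac19-\frac18\big(\frac8{15}+\frac1{10}\big)\ge\frac1{32}$, the quantity (10) is at least
$$\frac{\sqrt{md\tau}}{576}-\frac{s\tau}2\ge\frac{\sqrt{md\tau}}{1152}=\Omega\Big(\sqrt{mdT}\wedge\frac{md}s\Big).\qquad∎$$

### 6.2 Proof of Theorem 4

We hide the difference within each pair behind common noise, so that a pair reveals little unless it receives a spare probe. Set
$$\delta=\sqrt{s/m}\le\tfrac14,\qquad\varepsilon=4s/m\le\tfrac14,\qquad\tau=\big\lfloor(m/s)^3/1408\big\rfloor\ge2.$$

Choose a special arm in each pair uniformly and independently. In every round, each pair independently draws a uniform $Z\in[0,1]$ and a favored arm, which is the special arm with probability $1/2+\varepsilon$. The favored arm has loss $Z^{1+\delta}$ and the other has loss $Z$. Let
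$$\gamma=\mathbb E[Z-Z^{1+\delta}]=\frac\delta{2(2+\delta)}\ge\frac\delta5.$$

Against the special arms, a pair contributes expected regret $0$ if only its special arm is probed. It contributes $2\gamma\varepsilon$ if only the other arm is probed, and $-\gamma(1/2-\varepsilon)$ if both are probed.

Define the learner's guess for a pair as the arm it probes, or as the first arm if it probes both. At most $s$ pairs have both arms probed. The expected regret of a round is therefore at least
$$2\gamma\varepsilon\,\mathbb E[\text{number of wrong guesses}]-\gamma s. \tag{11}$$

Consider switching the special arm of one pair. We bound the KL divergence of one observation of this pair by the $\chi^2$ divergence.

- If both arms are probed, the observation is a function of $Z$ and the favored arm. The divergence is at most $4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$.
- If one arm is probed, the two densities are $1+(1/2\pm\varepsilon)(\varphi-1)$, where $\varphi(y)=y^{-\delta/(1+\delta)}/(1+\delta)$ is the density of $Z^{1+\delta}$. Both are at least $1/4$, and $\int_0^1(\varphi-1)^2=\delta^2/(1-\delta^2)$. The divergence is at most $16\varepsilon^2\delta^2/(1-\delta^2)\le22\varepsilon^2\delta^2$.

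Average over the pairs and the hidden parameter. By the chain rule, the average divergence between the histories is at most
$$22\varepsilon^2\tau(s/m+\delta^2)=704\,\tau(s/m)^3\le1/2.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Hence the expected number of wrong guesses is at least $m/4$ in every round. Summing (11) over $\tau$ rounds gives
$$\mathcal R(T)\ge\gamma s\tau=\Omega\big(m^{5/2}s^{-3/2}\big),$$
which is the claim since $d=2m$. ∎

## 7 Conclusion

We showed that the minimax regret of adversarial $m$-set semi-bandits with $s$ spare probes is $\Theta(\min\{mT,\sqrt{mdT},md/s\})$ when $m+s\le d/2$. The upper bound comes from probing each arm according to a rank-based bound on its sensitivity. The same idea gives the rate $md/s$ on every matroid when $s$ exceeds $m$ by a logarithmic factor, whereas this rate fails on some matroids for $s=o(m)$. The exact rate for general matroids with few spare probes remains open, as do high-probability versions of our bounds.

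## Appendix A. Technical Lemma

**Lemma 10.**

*(i) Let $Y$ be a sum of Bernoulli variables with pairwise nonpositive covariances, and let $\mu=\mathbb EY$. For every integer $n\ge0$, with the convention $0/0=0$,*
$$\mathbb E[n\wedge Y]\ge\frac{n\mu}{n+\mu}\ge\frac{n\wedge\mu}2.$$

*(ii) Let $X,Z\ge0$ be independent with means $\mu,\nu$, and suppose $\mathrm{Var}\,X\le\mu$ and $\mathrm{Var}\,Z\le\nu$. Then*
$$\mathbb E[X\wedge Z]\ge\frac{\mu\nu}{\mu+\nu+2}.$$

**Proof.** We may assume $n,\mu,\nu>0$. If $N\ge0$ and $M>0$ on $\{N>0\}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(N/M)\mathbb 1[N>0]\big]\ge\frac{(\mathbb EN)^2}{\mathbb E[NM]}.$$

For (i), take $N=nY$ and $M=n+Y-1$. On $\{Y\ge1\}$ we have $M\ge n\vee Y$, so $N/M\le n\wedge Y$. Since $\mathbb E[Y(Y-1)]\le\mu^2$, we also have $\mathbb E[NM]\le n\mu(n+\mu)$.

For (ii), take $N=XZ$ and $M=X+Z$. Then $N/M\le X\wedge Z$, and $\mathbb E[NM]=\nu\,\mathbb EX^2+\mu\,\mathbb EZ^2\le\mu\nu(\mu+\nu+2)$. ∎
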